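# On the Learnability of Causal Domains with Slow Sensors: Choosing When to Look

Claude

*Autonomous unpublished manuscript*

## Abstract

Michael (2007) showed that causal domains are hard to learn when only the two ends of each process are seen. We ask how much more an agent must see. Our agent sees both ends of each randomly drawn episode. It may also inspect any intermediate states it likes, adaptively and without noise, provided that they are at least $\Delta$ steps apart.

For laws whose preconditions are conjunctions of at most $k$ parities, with $k\ge2$ fixed, we give an exact answer. Assuming that learning parity with noise is hard at some inverse polynomial noise rate, learning is tractable if and only if $\Delta=1$ or episodes have bounded duration. For Michael's own laws with two preconditions, we prove intractability whenever $\Delta$ is unbounded, however slowly it grows. This assumes, against polynomial-size circuits, either local pseudorandom generators or the worst-case hardness of learning juntas. Both negative results hold for every representation of the hypotheses. We also show that, for Michael's laws of bounded order, one look per episode suffices if boundedly many fluents change in each step.

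## Introduction

Michael (2007) studied an agent whose environment changes faster than the agent can perceive. An action sets off a chain of causal laws, and the agent sees only the state in which the chain begins and the stable state in which it ends. He proved, under the Factoring Assumption, that the agent cannot learn to predict the second from the first, even if each law has two preconditions. An agent that saw every step would learn such laws easily. Between these extremes lies the question behind that work: how good must an agent's sensor be?

We consider a sensor that is slow but otherwise perfect. It reports the entire state at any moment the agent names, and it can be used many times in one episode. Its only limitation is that two looks must be at least $\Delta$ steps apart. The initial and final states are given for free. When $\Delta=2$ the agent can see half of the states of each episode, and it decides which half.

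Such a sensor appears sufficient. The agent can look at time 1 and learn the first step. It can then simulate that step, look at time 2, and learn the second. It can continue in this way, using earlier looks to discard the episodes in which its simulation has gone wrong. We show that, in general, no efficient strategy succeeds.

Our first result concerns laws of any fixed order $k\ge2$ whose preconditions may be parities. These are learnable when $\Delta=1$. Assuming that learning parity with noise is hard at some inverse polynomial noise rate, they cannot be even weakly predicted when $\Delta=2$, as soon as the duration of episodes is unbounded. Bounded duration restores learnability, so this is an exact dichotomy (Corollary 7).

Our second result concerns the original laws of order two. It applies to every unbounded $\Delta$, with a duration barely above logarithmic and a barely unbounded number of changes per step. It assumes that local pseudorandom generators are secure against circuits, or that circuits cannot learn juntas in the worst case (Theorem 8 and Corollary 9). An unconditional algorithm shows that these bounds on duration and on changes per step are nearly the smallest possible (Theorem 4).

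Both negative results rest on one mechanism. A learner cannot know how the first step acts on episodes too rare to be sampled. We arrange for those episodes to act as noise that conceals the second step on a larger set of episodes. These conceal the third step on a set larger still, until half of all episodes are affected. The main difficulty is that the concealment must survive the agent's other looks at the *same* episode, which tell it almost exactly when that episode left its expected course.

## A Framework of Causal Change

We use the semantics of Michael (2007), and additionally allow parities as preconditions.

**Definition 1 (Causal Laws)** *A **state** assigns a value in $\mathbb F_2$ to each fluent in a finite set $\mathcal F$. A **law** has the form "$S$ causes $L$", where $L$ is a fluent literal. It is **ordinary** if $S$ is a set of literals, and a **parity law** if $S$ is a set of affine equations over $\mathbb F_2$ in the fluents. It has **order** $k$ if $|S|\le k$, and it is **triggered** in the states that satisfy $S$. A **domain** is a finite set of laws. The **successor** of a state is obtained by making the effects of all triggered laws true and leaving the other fluents unchanged. A state is **stable** if it is its own successor.*

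Every ordinary law is a parity law. We consider only domains in which triggered effects never conflict.

**Definition 2 (Environments)** *An **environment** consists of a domain $c$ and a distribution $\mathcal D$ over states. An **episode** is the sequence $\mathtt{st}_0,\mathtt{st}_1,\dots$ of successive states, with $\mathtt{st}_0$ drawn from $\mathcal D$. The **duration** is at most $m$ if $\mathtt{st}_m$ is stable for every initial state, and we then call $\mathtt{st}_m$ the **final** state. The **concurrency** is at most $w$ if, in every episode of positive probability, consecutive states differ in at most $w$ fluents.*

Our hard domains erase their past by making fluents true, a device taken from Michael's reduction. A *layered domain* has input fluents, clock fluents $C_0,\dots,C_h$, and layers $0,\dots,h+1$ of further fluents. The last layer consists of one fluent $F_0$. The domain has the following laws.

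- "$\{C_\tau\}$ causes $C_{\tau+1}$", for $\tau<h$.
- "$\{C_\tau\}$ causes $F$", for each $\tau\le h$ and each $F$ in layer $\tau$.
- Any number of *working laws*. A working law makes a fluent of some layer $\tau+1$ true. Its preconditions mention only the inputs, $C_\tau$ and layer $\tau$, and one of them is $C_\tau$ or a positive literal of layer $\tau$. A working law for $F_0$ also has a negative literal of layer $h$ among its preconditions.

An initial state is *proper* if $C_0$ is true, while the other clock fluents and layers $1,\dots,h+1$ are false.

**Lemma 1 (Layered Domains)** *A layered domain has duration at most $h+2$. From a proper initial state, at each time $\tau\le h$ the true clock fluents are $C_0,\dots,C_\tau$, the layers before $\tau$ are entirely true, and the layers after $\tau$ are entirely false. The state at time $h+1$ is stable, and is determined by the inputs and $F_0$.*

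**Proof:** All effects are positive, so there are no conflicts. By induction, from any state, $C_\tau$ is constant from time $\tau$ on and layer $\tau$ is constant from time $\tau+1$ on. This bounds the duration.

From a proper state, the claim for time $\tau$ implies that no law affecting a layer after $\tau+1$ is triggered, while $C_\tau$ fills layer $\tau$ and advances the clock. This gives the claim for time $\tau+1$. Once layer $h$ is full, no law for $F_0$ is triggered. □

Thus the state at time $\tau$ reveals only the inputs and layer $\tau$, from which the working laws compute layer $\tau+1$.

## Learning from Spaced Observations

Call a set of positive integers *$\Delta$-spaced* if any two of its members differ by at least $\Delta$.

**Definition 3 (Sensor Oracle)** *The **oracle with gap** $\Delta$ draws an independent episode on each call, and reveals its initial and final states. The agent may then request states $\mathtt{st}_\tau$ of that episode, adaptively and in any order, as long as the set of requested times remains $\Delta$-spaced.*

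**Definition 4 (Learnability)** *Algorithms are given an upper bound $M$ on the number of fluents, the size of the domain, and the duration.*

*A class of environments is **learnable with gap** $\Delta$ if some algorithm, in every environment of the class, runs in time polynomial in $M$, $1/\varepsilon$ and $1/\delta$, and with probability $1-\delta$ returns an efficiently evaluatable hypothesis that maps $\mathtt{st}_0$ to the final state with probability at least $1-\varepsilon$.*

*The class is **weakly predictable with gap** $\Delta$ if, for some polynomial $B=B(M)$, some algorithm runs in time $B$, and with probability at least $1/B$ returns a hypothesis, evaluatable in time $B$, that guesses the final value of a specified fluent from $\mathtt{st}_0$ with probability at least $1/2+1/B$.*

The first notion is Michael's learnability by generation, in the style of Valiant (1984), with a stronger oracle. It implies the second. So does his weak learnability by recognition, when invalid transitions are formed by flipping the specified fluent.

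In our proofs the oracle will sometimes draw *scripts*, which are sequences of states that need not obey any domain. We call a distribution over scripts a *source*.

**Lemma 2 (Fixed Looks Suffice)** *Suppose that, for every $\Delta$-spaced set $I$, two sources give the same joint distribution to the initial state, the final state, and the states at the times in $I$. Then an agent with gap $\Delta$ has identically distributed interactions with the two sources.*

**Proof:** Fix the agent's coins and a transcript consistent with them. The probability of this transcript is the product, over its scripts, of the probability that the recorded states occur at the recorded times. □

Call a source *null* if the final value of $F_0$ is a fair coin independent of the initial state. Our constructions have a parameter $n$, and $M=n^2$ will be a valid bound for large $n$. A weak predictor therefore has $B\le n^{c}$ for a constant $c$ that depends only on the predictor, and we take $B=n^c$.

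The associated *tester* runs the predictor, with its time limits enforced, and evaluates the hypothesis on $nB^2$ fresh episodes. It accepts if the fraction of correct guesses for $F_0$ is at least $1/2+1/(2B)$. It uses at most $q=2nB^2$ episodes. By Hoeffding's inequality, it accepts an environment of the class with probability at least $(1-e^{-n/2})/B$, and a null source with probability at most $e^{-n/2}$. For large $n$ the difference is at least $1/(2B)$.

## Positive Results in Domain Learning

The first result is an application of the standard closure algorithm (see Helmbold, Sloan, & Warmuth 1992).

**Theorem 3 (Full Speed or Bounded Duration)** *For fixed $k$, environments with parity laws of order $k$ are learnable with gap 1. If their duration is bounded by a constant, they are learnable with every gap.*

**Proof:** Let $\phi(\mathtt{st})$ list the values in $\mathtt{st}$ of all monomials of degree at most $k$. The indicator that a given law is triggered is a linear function of $\phi(\mathtt{st})$ over $\mathbb F_2$.

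Given pairs $(\mathtt{st},\mathtt{st}')$ of consecutive states, let $W_L$ be the span of $\phi(\mathtt{st})$ over the pairs in which the literal $L$ is false in both states. Predict that a false literal $L$ stays false exactly when $\phi(\mathtt{st})\in W_L$. The indicators of all laws with effect $L$ vanish on $W_L$. Hence the prediction errs only on a pair that would enlarge some $W_L$.

The dimensions of these spaces sum to at most $D=2|\mathcal F|(|\mathcal F|+1)^k$. Among any $q+1$ episodes, at most $D$ therefore enlarge the spans obtained from the others. By symmetry, training on $q$ episodes gives expected error at most $D/(q+1)$. With gap 1 we train on whole episodes, and Markov's inequality proves the first claim.

For the second, suppose that we have a predictor $h_t$ for $\mathtt{st}_t$ with expected error $\varepsilon_t$. Train the next step on $q$ pairs $(h_t(\mathtt{st}_0),\mathtt{st}_{t+1})$, each of which takes one look. Unless $h_t$ errs on a training episode or on the test episode, this is the same as using true pairs. So
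$$\varepsilon_{t+1}\le(q+1)\varepsilon_t+D/(q+1).$$
An inverse polynomial target for $\varepsilon_{t+1}$ thus needs only an inverse polynomial $\varepsilon_t$. Since $\varepsilon_0=0$, a constant number of steps takes polynomial time. □

For ordinary laws one can do much better. The agent cannot tell *which* episodes its simulation gets wrong, but it can estimate how many of them lie in any given region. This suffices to control the growth of the error.

**Theorem 4 (Limited Concurrency)** *Consider environments with ordinary laws of order $k\ge1$, duration at most $m$ and concurrency at most $w$. For each integer $r$ with $1\le r\le w$, they can be learned from one look per episode in time polynomial in*
$$|\mathcal F|^{kr},\quad \lceil w/r\rceil^{m},\quad m,\quad 1/\varepsilon,\quad 1/\delta.$$
*For fixed $k$, they are thus learnable with every gap if $w=O(1)$ or $m\lg w=O(\lg|\mathcal F|)$.*

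**Proof:** Write $x$ for the initial state. Given a predictor $h_t$ for $\mathtt{st}_t$, let $\mathrm{Bad}$ be the event that it errs, and let $\varepsilon_t$ be its probability. Let $\Gamma(x)$ be the set of fluents on which $\mathtt{st}_{t+1}$ differs from $h_t(x)$.

In $J=\lceil w/r\rceil$ passes we build sets $\emptyset=\Phi_0(x)\subseteq\dots\subseteq\Phi_J(x)$, and we obtain $h_{t+1}(x)$ by flipping $\Phi_J(x)$ in $h_t(x)$. Let $I_0$ be the sure event. For $p\ge1$, let $I_p$ be the event that
$$\Phi_p\subseteq\Gamma\quad\text{and}\quad|\Gamma\setminus\Phi_p|\le\max(0,w-pr).$$
Then $I_J$ says that $h_{t+1}$ is correct.

A *rule* is a set of at most $r$ candidate laws of order $k$ whose effects concern distinct fluents. There are $R=|\mathcal F|^{O(kr)}$ rules. In pass $p$, a rule *applies* to $x$ if each of its laws is triggered in $h_t(x)$, has an effect that is false in $h_t(x)$, and affects a fluent outside $\Phi_{p-1}(x)$. The pass produces a list of rules that ends with the empty rule. The first applicable rule adds its affected fluents to $\Phi_{p-1}(x)$, giving $\Phi_p(x)$.

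Let the *reference list* contain all rules made of true laws, in order of decreasing size. Suppose that $x\notin\mathrm{Bad}$ and that $I_{p-1}$ holds. The first applicable reference rule then adds exactly $\min(r,|\Gamma\setminus\Phi_{p-1}|)$ fluents, all from $\Gamma\setminus\Phi_{p-1}$. So $I_p$ holds.

We build our list greedily, as in Rivest (1987). For an unlisted rule, let $A$ be the event that it applies and no listed rule does. Its *score* is
$$\Pr(A,\ I_{p-1},\text{ and using the rule violates }I_p)-\Pr(A\cap\mathrm{Bad}).$$
Looks at time $t+1$ estimate the first term. Looks at time $t$, in other episodes, estimate the second. Estimate all scores within $\gamma$, append a rule of least estimated score, and repeat until the empty rule is appended.

The earliest reference rule not yet listed has score at most 0, because on its event $A$ it is the first applicable reference rule. Every appended rule therefore has score at most $2\gamma$. The events $A$ of the appended rules partition the initial states, so
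$$\Pr(I_{p-1}\text{ and not }I_p)\le\varepsilon_t+2\gamma R.$$
Hence $\varepsilon_{t+1}\le J(\varepsilon_t+2\gamma R)$, and $\varepsilon_m\le2\gamma RmJ^m$. Choose $\gamma$ to make this equal to $\varepsilon$. With fresh samples for each estimate, Hoeffding's inequality and a union bound give the stated time. The last claim follows by taking $r=w$ or $r=1$. □

## Negative Results in Domain Learning

### Parity Laws and Gap Two

Let $\mathrm{Ber}_\eta^K$ be the distribution of $K$ independent bits, each equal to 1 with probability $\eta$.

The *LPN Assumption* states that the following holds for some constant $\kappa>0$. For a uniform secret $\sigma\in\mathbb F_2^n$, no polynomial-time algorithm has non-negligible advantage in distinguishing uniform strings from samples $(a,\langle\sigma,a\rangle+e)$, where $a$ is uniform and $e$ equals 1 with probability $n^{-\kappa}$ (Blum *et al.* 1993; Alekhnovich 2003).

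Replacing one row at a time shows that the assumption extends to samples $(a,Sa+e)$, where $S$ is a uniform $K\times n$ matrix, $K\le n$, and $e\sim\mathrm{Ber}^K_{n^{-\kappa}}$.

We need to know that some noise survives when a slightly corrupted copy of it is disclosed. For related arguments see Döttling (2015) and Golowich, Moitra, & Rohatgi (2024). We ignore exponentially small rounding errors in sampling.

**Lemma 5 (Residual Noise)** *Let $0<\eta\le1/(4K)$ and $0\le\theta\le1-\eta/2$. Let $e\sim\mathrm{Ber}_\eta^K$. Independently, let $f$ be 0 with probability $\theta$, and otherwise be drawn from $\mathrm{Ber}_\eta^K$. One can efficiently sample a pair $(e',z)$ such that, for an independent $e^\circ\sim\mathrm{Ber}^K_{\eta^3/8}$, the pair $(e^\circ+e',z)$ is distributed as $(e,e+f)$.*

**Proof:** Put $\beta=\eta^2/8$. For $y\in\mathbb F_2^K$ of weight $j$, define
$$\nu(y)=\frac{\theta(-\beta)^j(1-\beta)^{K-j}+(1-\theta)(\eta-\beta)^j(1-\eta-\beta)^{K-j}}{(1-2\beta)^K}.$$
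This is a mixture of two signed product measures of total mass one. A calculation in each coordinate shows that their convolutions with $\mathrm{Ber}_\beta^K$ are the point mass at 0 and $\mathrm{Ber}_\eta^K$, respectively.

Clearly $\nu(0)>0$. For $j\ge1$, the second term of the numerator is at least $(\eta/4)(\eta/2)^j\ge\beta^j$. So $\nu$ is a probability distribution, and it can be sampled by first choosing the weight. We may thus write $f=y+f'$, with independent $y\sim\nu$ and $f'\sim\mathrm{Ber}_\beta^K$.

Let $d=e+f'$. Given $d$, the coordinates of $e$ are independent. Each takes either value with probability at least $\eta\beta$, because every value of $(e_i,f'_i)$ has probability at least $\eta\beta$. Such a bit is the sum of two independent bits, one of which equals 1 with probability exactly $\eta\beta=\eta^3/8$. Sample $d$, let $e'$ consist of the other summands, and put $z=d+y$. □

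**Theorem 6 (Every Other State)** *Let $\alpha$ be any unbounded nondecreasing function. Under the LPN Assumption, environments with parity laws of order 2 and duration at most $\alpha(|\mathcal F|)$ are not weakly predictable with gap 2.*

**Proof:** Suppose that a weak predictor exists, and take its tester. Put $K=\lceil\lg^2n\rceil$ and $\eta=2n^{-\kappa/3}$, so that $\eta^3/8=n^{-\kappa}$. Let $T$ and $\rho$ be constants chosen below, and let $n$ be large.

*The domain.* Let $U$ and $Z$ be the sets of vectors in $\mathbb F_2^K$ of weight at most $\rho$ and at most $2\rho$, respectively. For $u\in U$, let $E(u)\in\mathbb F_2^K$ be the binary index of $u$ in $U$, repeated $4\rho+1$ times and padded with zeros. Distinct codewords differ in more than $4\rho$ places, so the sums $E(u)+z$ with $(u,z)\in U\times Z$ are distinct. Set $E(u)=0$ for $u\notin U$.

Choose independent uniform $K\times n$ matrices $S_1,\dots,S_T$. We define a layered domain with $h=T$. Its inputs are $T$ blocks $(a_t,b_t)\in\mathbb F_2^n\times\mathbb F_2^K$. Layer 0 is empty. For $1\le t\le T$, layer $t$ has a fluent $N_{t,u,z}$ for each $(u,z)\in U\times Z$. We say that the layer *shows* $(u,z)$ if this fluent is false.

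Define the affine expression
$$\hat f_t=\sum_{(u,z)}(1+N_{t-1,u,z})\,u,$$
with $\hat f_1=0$. For each $t$, each $(u,z)$ and each coordinate $i$, include the working law
$$\text{“}\{\,C_{t-1},\ (b_t+S_ta_t+\hat f_t+E(u)+z)_i=1\,\}\text{ causes }N_{t,u,z}\text{”}.$$
Also include "$\{C_T,\overline{N_{T,u,z}}\}$ causes $F_0$" for each $(u,z)$.

By Lemma 1, at time $t$ layer $t$ shows $(u,z)$ exactly when $b_t+S_ta_t+\hat f_t=E(u)+z$, with $\hat f_t$ evaluated at time $t-1$. The duration is at most $T+2$. For large $n$ the domain is therefore in the class, and its size is at most $n^2$.

*The distribution.* Draw a *start* $\ell\in\{1,\dots,T,\infty\}$ such that
$$\Pr(\ell=\infty)=1/2,\qquad \Pr(\ell=t-1)=\eta\Pr(\ell=t)\quad(2\le t\le T).$$
Draw all $u_t$ and $e_t$ independently from $\mathrm{Ber}_\eta^K$, and all $a_t$ uniformly. For $t<\ell$ let $b_t$ be uniform. For $t\ge\ell$ let
$$b_t=S_ta_t+E(u_t)+e_t.$$
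The initial state is the proper state with these inputs.

*The scripts.* Put $f_t=u_{t-1}$ if $\ell<t$, and $f_t=0$ otherwise. Put $z_t=e_t+f_t$. The source $H_0$ has the inputs just described, and its states have the form given in Lemma 1. At time $t<\ell$, layer $t$ shows nothing. At time $t\ge\ell$, it shows only $(u_t,z_t)$, or nothing if this pair lies outside $U\times Z$. The final value of $F_0$ is true exactly when $\ell\le T$.

By induction on $t$, the real episode equals this script unless some $u_t$ or $e_t$ has weight above $\rho$, or some uniform block makes $b_t+S_ta_t$ equal to one of the sums $E(u)+z$. These events have total probability at most
$$2T(K\eta)^{\rho+1}+T(K+1)^{3\rho}2^{-K}.$$

Let $H_t$ be $H_0$ with the input blocks $1,\dots,t$ replaced by fresh uniform strings in all states, and with nothing else changed. Then $H_T$ is null. The statistical distance between $H_0$ and $H_1$ is at most $\Pr(\ell=1)\le\eta^{T-1}$.

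Choose $T$ and $\rho$ so that these two bounds are $o(1/(qB))$. Then, for some $t\ge2$, the tester distinguishes $H_{t-1}$ from $H_t$ with advantage at least $1/(4TB)$, on average over the matrices.

*The reduction.* We are given samples $(a,b)$ that are either uniform or of the form $(a,S_ta+e^\circ)$ with $e^\circ\sim\mathrm{Ber}^K_{n^{-\kappa}}$. We choose the other matrices ourselves. To produce a script, generate everything as in $H_t$, which does not involve $S_t$. If $\ell>t$, output the script. Otherwise set
$$\theta=\begin{cases}0&\text{if }\ell\le t-2,\\ 1/(1+\eta)&\text{if }\ell\in\{t-1,t\}.\end{cases}$$
Draw $(e',z)$ by Lemma 5, and take a new sample $(a,b)$. Overwrite block $t$ with $(a,\,b+E(u_t)+e')$, and overwrite $z_t$ with $z$.

We compare this source with $H_{t-1}$ if the samples are structured, and with $H_t$ if they are uniform. Fix the matrices and a 2-spaced set $I$. Scripts with $\ell>t$ have the same distribution in all three sources, so suppose that $\ell\le t$.

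Condition on the input blocks other than block $t$, on all $u_i$ except $u_{t-1}$, on all $e_i$ except $e_t$, and on $\ell$ with the values $t-1$ and $t$ merged into one. This determines $\theta$, the final value of $F_0$, and what is shown at all times other than $t-1$ and $t$.

The blocks before $t$ are uniform, and the blocks after $t$ are generated in the same way for every $\ell\le t$. So the conditioning reveals nothing about $u_{t-1}$, about $e_t$, or about the choice between the merged values of $\ell$. The pair $(e_t,f_t)$ is therefore distributed as $(e,f)$ in Lemma 5. There are two cases.

- If $t\in I$, then $t-1\notin I$. All that remains random in the agent's view is block $t$ together with $z_t$. Lemma 5 shows that their joint distribution is correct.
- If $t\notin I$, then $z_t$ is not seen. Block $t$ has the correct distribution by Lemma 5. In both sources it is independent of what is shown at time $t-1$.

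By Lemma 2, the tester behaves exactly as it does on $H_{t-1}$ or on $H_t$. Choosing $t$ at random among its constantly many values gives a polynomial-time algorithm that contradicts the LPN Assumption. □

**Corollary 7 (Dichotomy)** *Fix $k\ge2$, a gap $\Delta\ge1$, and a nondecreasing function $m$. Under the LPN Assumption, environments with parity laws of order $k$ and duration at most $m(|\mathcal F|)$ are learnable with gap $\Delta$ if $\Delta=1$ or $m$ is bounded. Otherwise they are not even weakly predictable.*

**Proof:** Combine Theorems 3 and 6. □

### Ordinary Laws and Unbounded Gap

For ordinary laws we reduce from a worst-case learning problem. A DNF formula is *unambiguous* under a distribution if no string in the support satisfies two of its terms.

**Theorem 8 (Reduction of DNF to Domain Learning)** *Let $\alpha$ be any unbounded nondecreasing function. Consider the environments that (i) have only ordinary laws of order 2 with positive effects, (ii) have duration at most $\alpha(|\mathcal F|)\lg|\mathcal F|$, and (iii) have concurrency at most $\alpha(|\mathcal F|)$. Suppose that they are weakly predictable with gap $\alpha(|\mathcal F|)$.*

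*Then there is a constant $C$ such that, for every $s$ and all sufficiently large $n$, unambiguous $s$-term DNF formulas over $n$ variables are PAC learnable by circuits of size $n^C\,\mathrm{poly}(1/\varepsilon,1/\delta)$.*

The idea is as follows. A step that evaluates a DNF formula reveals which term is true. We hide the index of that term by adding a pad, which is a value decoded in an earlier step. An episode that is just becoming active has no such value and uses the pad 0. It is hidden if 0 is exactly as frequent as every other pad. An earlier look would upset this balance, so we retire each episode after a bounded time. The order to retire must be hidden too, and this needs a second pad, which we call the lane.

**Proof:** Fix $s\ge2$, write $[s]=\{1,\dots,s\}$, and take the tester of the weak predictor. A *key* consists of $s$ terms over $n$ variables, a distribution $P_0$ on strings that satisfy no term, and a distribution $P_1$ on strings that satisfy exactly one term. Fix any finitely supported distribution over keys.

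*The controller.* Put $g=\lceil\lg(8qB)\rceil+1$, $L=2s^2+1$ and $T=gL$. There are $T$ *stages*, each with an independently drawn key. They are grouped into $g$ consecutive *generations*. A generation consists of $2s^2$ *recruiting* stages followed by one *retiring* stage. Each *lane* $p\in[s]$ owns $2s$ of the recruiting stages of every generation.

A recruiting stage has an $n$-bit input block for each $v\in[s]^2$. A retiring stage has one such block.

Between stages, a controller is in one of the *modes* idle, done, or $(p,u,p')\in[s]^3$. In the last case it is *active*, with lane $p$, pad $u$ and next lane $p'$. It begins idle. At each stage it raises *signals*, and each signal has a target mode.

- In mode done it raises only $\langle\text{done}\rangle$, whose target is done.
- At a recruiting stage owned by lane $\lambda$, an idle controller uses $p=\lambda$ and $u=0$, and an active one uses its own lane $p$ and pad $u$. Let the modulus $M_p$ be $s+1$ if $p=\lambda$, and $s$ otherwise. If block $v$ satisfies term $a$, the controller raises $\langle p,v,(a+u)\bmod M_p\rangle$, whose target is $(p,v)$.
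- At a retiring stage, an idle controller raises nothing. In mode $(p,u,p')$ it raises $\langle u,p'\rangle$, whose target is $(p',u,p')$. If the block satisfies term $a$, it also raises $\langle(a+p)\bmod s\rangle$, whose target is done.

The next mode is idle if no signal is raised, and done if some raised signal has target done. Otherwise it is the target of the raised signal, which will be unique on our inputs. We call the modular sum in a signal its *residue*. Targets do not depend on residues.

*The domain.* We use a layered domain with $h=3T$. For $0\le t\le T$, layer $3t$ has a fluent $Q_\sigma$ for each mode $\sigma$. For $1\le t\le T$, layer $3t-2$ has a fluent $N_y$ for each signal $y$, meaning that $y$ is not raised. Layer $3t-1$ has a fluent $R_*$, and a fluent $R_\sigma$ for each mode other than idle. Initially only $Q_{\rm idle}$ is true in layer 0. The working laws of stage $t$ are as follows, with layer indices omitted.

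- Each modulus is at least $s$, so at most one term makes a given mode $\sigma$ raise a given signal $y$. Hence $\sigma$ either never raises $y$, or raises it exactly when some conjunction of input literals holds, possibly the empty one. In the first case include "$\{Q_\sigma\}$ causes $N_y$". In the second include "$\{Q_\sigma,\bar l\}$ causes $N_y$" for each literal $l$ of the conjunction.
- For each $y$, the preconditions $\{C_{3t-2},\overline{N_y}\}$ cause $R_*$, and also cause $R_\sigma$ for the target $\sigma$ of $y$.
- Include "$\{C_{3t-1},\overline{R_*}\}$ causes $Q_{\rm idle}$" and "$\{R_{\rm done}\}$ causes $Q_{\rm done}$". For each active $\sigma$, include "$\{R_\sigma,\overline{R_{\rm done}}\}$ causes $Q_\sigma$".

Finally, include "$\{C_{3T},\overline{Q_{\rm idle}}\}$ causes $F_0$".

By Lemma 1 this domain simulates the controller, and the residue of stage $t$ appears only in the state at time $3t-2$. Layers have $O(s^4)$ fluents, so the concurrency is $O(s^4)$. The duration is at most $3T+2=O(\lg n)$. For large $n$, conditions (i)–(iii) hold, the size is at most $n^2$, and the gap $\alpha(|\mathcal F|)$ is at least $6L$.

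*The distribution.* Let $\mu_{j+1}=((1+1/s)^{2s}-1)\mu_j$, so that $\mu_{j+1}\ge3\mu_j$. Normalize these numbers by $\mu_2+\dots+\mu_{g+1}=1/2$.

Draw a *start* $\ell$, which is either a recruiting stage or $\infty$. If $t$ is the $i$th stage of its lane in generation $j$, let
$$\Pr(\ell=t)=\mu_j\,s^{-2}(1+1/s)^{i-1}.$$
The start then lies in generation $j$ with probability $\mu_{j+1}$, and equals $\infty$ with the remaining probability $1/2$.

Draw independent uniform $v_t\in[s]^2$ for all recruiting stages. Blocks are drawn independently, each from the key of its stage. The following blocks are drawn from $P_1$, and all others from $P_0$:

- block $v_t$ of each recruiting stage $t\ge\ell$;
- the retiring block of each generation later than that of $\ell$.

The controller is thus idle until stage $\ell$. It then stays active until the end of the next generation, if there is one, and is done afterwards. The final value of $F_0$ is true exactly when $\ell\ne\infty$. All modes, and all signals apart from their residues, are determined by $\ell$ and the $v_t$.

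*The scripts.* To *blank* a stage is to make two changes to the source, leaving everything else as dictated by $\ell$ and the $v_t$:

(a) replace its residue, if there is one, by a fresh uniform value with the same modulus;

(b) draw all of its blocks from $P_0$.

First blank the whole of generation 1. This affects a script only if its start lies there, which has probability $\mu_2\le3^{1-g}$. The tester's acceptance probability therefore changes by at most $q\,3^{1-g}\le1/(8B)$.

Then, for $j=2,\dots,g$ in turn, blank *first the retiring stage* of generation $j$, and then its recruiting stages in their temporal order. The last source is null.

*Change (a) is invisible.* Fix the keys, the stage $t$ being blanked in generation $j\ge2$, and a $6L$-spaced set $I$. We verify the condition of Lemma 2. We may assume that $3t-2\in I$. We may also condition on the event $A$ that stage $t$ has a residue, since otherwise nothing changes.

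On $A$, the start lies in generation $j-1$ or $j$. The controller is therefore idle up to time $3L(j-2)$. After time $3L(j+1)$ it is done, or the script has reached its final state with $F_0$ true. Since $3L(j-1)<3t-2<3Lj$, every other member of $I$ lies in one of these two ranges.

So on $A$ the agent's view is a function of the inputs and the signals of stage $t$. The inputs determine the term index $a$. It remains to show that the number added to $a$ is uniform for its modulus, given $A$, the inputs, and the signals without their residues.

Suppose that $t$ is the retiring stage. Then $A$ says that $\ell$ lies in generation $j-1$. The number added is the lane, which is the second component of the last $v_i$ of generation $j-1$. All stages before generation $j$ are already blank. Given $A$, the remaining blocks and the signal $\langle u,p'\rangle$ involve only the $v_i$ of generations $j$ and later. The lane is thus uniform on $[s]$ and independent of them.

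Suppose that $t$ is a recruiting stage. Then $A$ says that $\ell\le t$ and that $\ell$ lies in generation $j-1$ or $j$. The stages not yet blank are the recruiting stages from $t$ on and the retiring stages of later generations. Their blocks are generated in the same way for every start allowed by $A$. Given $A$, the inputs and $v_t$ are therefore jointly independent of $\ell$ and the earlier $v_i$, which determine the lane and the pad. It suffices to show that the pad is uniform modulo $M_p$, given $A$ and the lane $p$.

If $\ell<t$, the pad is the first component of the latest earlier $v_i$. It is uniform on $[s]$ and independent of the lane. This settles every lane that does not own stage $t$.

Now let $t$ be the $i$th stage of lane $p$. Scripts that started in generation $j-1$ have total probability $\mu_j$, and their lanes are uniform. The probability of being active in lane $p$ just before stage $t$ is therefore
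$$\frac{\mu_j}{s}+\sum_{i'<i}\frac{\mu_j}{s^2}\Bigl(1+\frac1s\Bigr)^{i'-1}=\frac{\mu_j}{s}\Bigl(1+\frac1s\Bigr)^{i-1}=s\Pr(\ell=t).$$
Each pad $1,\dots,s$ thus occurs in this lane with probability $\Pr(\ell=t)$, and so does the pad 0. The pad is uniform modulo $s+1$, as required.

*Change (b) yields a test.* The tester separates the real source from the last one by at least $1/(2B)$. So, on average over the keys, some change (b) alters its acceptance probability by at least $\gamma=1/(4TB)$.

After change (a), the key of that stage is used only to draw its blocks. Let $Q=qs^2$, and take two lists of $Q$ strings. Use the first for the blocks that were to come from $P_0$, and the second for those that were to come from $P_1$. Everything else in the $q$ scripts is independent of this key, as are the tester's coins. Fix all of it so as to preserve the average advantage.

Complementing the output if necessary, we obtain a circuit $G$ for which
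$$\Pr\bigl(G(P_0^Q,P_1^Q)=1\bigr)-\Pr\bigl(G(P_0^Q,P_0^Q)=1\bigr)\tag{1}$$
is at least $\gamma$ on average over the key. For large $n$ its size is at most $n^{C_1}$, where $C_1$ depends only on the weak predictor.

*From tests to learning.* We finish with a minimax argument of the kind used for hard-core distributions (Impagliazzo 1995). The distribution over keys was arbitrary, the keys form a compact set, and there are finitely many circuits of size $n^{C_1}$. So some distribution over these circuits makes the expectation of (1) at least $\gamma$ for *every* key.

By Hoeffding's inequality and a union bound over the $2^{2Qn}$ inputs, the average of some $O(Qn/\gamma^2)$ circuits is within $\gamma/4$ of this mixture on every input. This gives one randomized circuit for which (1) is at least $\gamma/2$ for every key.

Now take any unambiguous $s$-term formula and its distribution, and put $\gamma'=\gamma/(2Q)$. If one label has probability at least $1/2+\gamma'/4$, a constant hypothesis has that accuracy. Otherwise, the distributions of the negative and the positive examples form a key, and we can sample both.

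Fill the first list with negative examples. For a uniform $i\in[Q]$, fill the second with $i-1$ positive examples, then the string to be classified, then negative examples. By telescoping over $i$, the resulting hypothesis accepts positive strings more often than negative ones by at least $\gamma'$ in expectation. Its expected accuracy is therefore at least $1/2+\gamma'/4$.

Repetition and validation give a weak learner, and boosting (Schapire 1990) gives a PAC learner. Boosting only reweights the distribution, so it preserves unambiguity. For large $n$, all costs are bounded by polynomials whose degrees do not depend on $s$. □

We apply the theorem with two assumptions.

The *Junta Assumption* states that there is no constant $C$ such that, for every $k$ and all large $n$, functions of $k$ out of $n$ variables are PAC learnable by circuits of size $n^C\,\mathrm{poly}(1/\varepsilon,1/\delta)$. The known algorithms take time $n^{\Omega(k)}$ even under the uniform distribution (see Mossel, O'Donnell, & Servedio 2004).

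The *Local Generator Assumption* concerns the construction of Goldreich (2000). It states that for every $d>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Given $n^d$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices, the bits $P(\sigma_{i_1},\dots,\sigma_{i_k})$, for a uniform $\sigma\in\{0,1\}^n$, cannot be distinguished from uniform bits with advantage above $1/3$. This is the main assumption of Daniely & Vardi (2021), except that we require it against polynomial-size circuits.

**Corollary 9 (Any Unbounded Gap)** *Under either of these assumptions, the environments of Theorem 8 are not weakly predictable with gap $\alpha(|\mathcal F|)$.*

**Proof:** Otherwise, let $C$ be the constant of Theorem 8. A function of $k$ variables is a disjunction of at most $2^k$ mutually exclusive terms, so the Junta Assumption fails.

For the generator, take $d=C+2$ and follow the encoding of Daniely & Vardi. Represent a tuple by $kn$ variables, where $X_{j,i}$ is true exactly when $i_j=i$. For each $b\in P^{-1}(1)$, form the term
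$$\bigwedge_{j\le k}\ \bigwedge_{i:\,\sigma_i\ne b_j}\overline{X_{j,i}}.$$
On encoded tuples this formula is unambiguous, and it computes the generator's bit.

Train the learner with $\varepsilon=\delta=1/10$ on $O(n^C)$ of the labelled tuples. Accept if the hypothesis errs on at most a quarter of $n$ further tuples. Generated bits are accepted with probability at least $9/10-o(1)$, and uniform bits with probability $o(1)$. □

## Discussion and Conclusions

The closest earlier work is that of Michael (2007; 2011), whose negative results concern states that the agent's sensor misses. In our model no state is out of reach, and the agent can combine many states of one episode. For parity laws, Corollary 7 identifies what it still lacks. When the duration is unbounded, it must be able to see a state *together with its immediate successor*. This is the kind of data assumed in learning from interpretation transitions (Inoue, Ribeiro, & Sakama 2014).

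Rivest & Sloan (1988) showed that a circuit of two-input gates can be learned one gate per lesson, using a learner that knows when it is unsure. Our steps are also easy to learn in isolation, but their learners make rare errors that they cannot recognize, and the constructions amplify those errors. Joshi *et al.* (2025) separated learning from final answers and learning from complete chains of thought. Rajaraman *et al.* (2026) showed that very few well-chosen intermediate states suffice when the learner may query any instance at any length, including single steps. Our results show that many freely chosen states of random episodes can be insufficient when they must be spaced apart.

The negative results have limits. They concern agents that do not choose their initial states, and the hard distributions depend on the domain. Theorem 6 needs parity preconditions. Theorem 8 needs an unbounded gap and has a non-uniform conclusion. It also uses many laws with negative preconditions, whereas Michael's reduction uses one. We have not determined whether ordinary laws of order two are learnable with a constant gap $\Delta\ge2$, or what happens when only one law is non-monotone.

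Michael asked for benign environments in which learning comes with guarantees, and Theorem 4 supplies one family. If laws are ordinary and of bounded order, and boundedly many fluents change at a time, then one well-timed look per episode suffices, for every distribution and every polynomial duration. Under either assumption of Corollary 9, the bound on simultaneous changes cannot be replaced by any unbounded function.
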